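\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\bV}{\mathbf V}
\newcommand{\M}{{\rm M}}
\newcommand{\NC}{{\rm NC}}
\newcommand{\T}{\mathcal T}
\newcommand{\bPsi}{\bar\Psi}
\newcommand{\bTheta}{\bar\Theta}
\newcommand{\res}{{\rm res}}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\hot}{hot}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\title{An obstruction to local a posteriori error control for a Morley discretisation of a von K\'arm\'an optimal control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

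\begin{document}
\maketitle

\begin{abstract}
\noindent The error estimator of Chowdhury, Dond, Nataraj and Shylaja for their Morley discretisation of a von K\'arm\'an control problem contains a term that is not a residual. This article shows that the term can exceed the error by an arbitrarily large factor, and that the estimator is unreliable without it. No local substitute repairs this. On a sequence of strongly graded, shape-regular meshes, no estimator computed from the discrete solution, elementwise moments of the data and the data on a patch is both reliable and locally efficient, with constants uniform in an $L^2$ neighbourhood of one desired state. Two positive results are also proved. Near a regular solution that satisfies a second-order sufficient condition, one additional discrete biharmonic solve gives a reliable and globally efficient estimator. Where the deflection has positive Gaussian curvature, the original term is locally efficient up to second-order terms.
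\end{abstract}

\noindent{\bf Keywords:} von K\'arm\'an equations, optimal control, Morley FEM, adjoint consistency, {\it a posteriori} estimates, local efficiency

\section{Introduction}

\subsection*{Problem formulation}

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, $f\in L^2(\Omega)$, $\Psi_d\in L^2(\Omega)^2$, $\alpha>0$ and $U_{ad}:=\{u\in L^2(\Omega):u_a\le u\le u_b\}$. The control problem is to minimise
$\mathcal J(\Psi,u):=\frac12\|\Psi-\Psi_d\|^2+\frac\alpha2\|u\|^2$
over $u\in U_{ad}$ and $\Psi=(\psi_1,\psi_2)\in H^2_0(\Omega)^2$ subject to
\begin{equation}\label{vk}
\Delta^2\psi_1=[\psi_1,\psi_2]+f+u,\qquad \Delta^2\psi_2=-\tfrac12[\psi_1,\psi_1],
\end{equation}
where $[v,w]:=\cof D^2v:D^2w$. Chowdhury, Dond, Nataraj and Shylaja \cite{CDNS} use Morley elements for the state $\Psi$ and the adjoint $\Theta$, and piecewise constants for the control. Their reliable estimator consists of residuals and of the projection terms
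\begin{equation}\label{etaP}
\eta_{P,K}^2:=\sum_{(i,j)\ne(2,2)}\|D^2\psi_{\M,i}\,(1-\Pi_0)\theta_{\M,j}\|_{L^2(K)}^2 .
\end{equation}
Here $\Pi_0$ takes the mean over each triangle $K$. This article asks how much of \eqref{etaP} belongs to the error, and whether any local indicator can measure that part.

\subsection*{Motivation}

For the {\bf state equations}, the Morley method has a reliable and efficient residual estimator and optimal adaptive rates \cite{CMN,CN}. Two-sided estimates also hold for schemes modified by smoothers \cite{CGN} or by nodal interpolation \cite{DGNS}.

The {\bf adjoint equations} are different, because the discrete trilinear form is not symmetric in its last two arguments; the difficulty is recalled in \cite{DGNS}. The efficiency bound \cite[Theorem 5.1]{CDNS} controls \eqref{etaP} up to the remainder $\|(1-\Pi_0)\bTheta\|_{L^\infty(\Omega)}$, among others. This remainder is only of first order in the largest mesh-size. An alternative with edge averages is mentioned in \cite[Remark 4.1]{CDNS}, where its efficiency is left open.

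Two {\bf impossibility results} are close in spirit. Kreuzer and Veeser \cite{KV} show that finitely many data functionals cannot quantify the whole residual for rough loads. Li \cite{Li} shows that locally computable estimators for conforming approximations of interface problems cannot be robust in the contrast. The comparison of problems that an estimator cannot distinguish, by means of loads invisible to the method, is borrowed from this line of work. In the present setting there is no contrast parameter, the problem is uniformly well posed, and data oscillation is allowed in both bounds. The obstruction comes from the discretisation.

\subsection*{Contributions}

\begin{itemize}
\item One control problem and shape-regular meshes $\T_N$ are constructed on which the residual terms are $\lesssim N^{-1}$ times the error, while the projection terms are $\gtrsim N$ times the error (Theorem \ref{main}$(b)$). Efficiency also fails on newest-vertex bisection meshes (Theorem \ref{nvb}).
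\item On $\T_N$, {\it every} computable estimator that is locally efficient, uniformly for $\Psi_d$ in a small $L^2$ ball, underestimates the error by a factor $\gtrsim N$ (Theorem \ref{main}$(c)$). The estimator may use the entire mesh and the entire discrete solution. In particular, no reliable variant with edge averages is locally efficient in this sense.
\item Near a regular solution that satisfies the second-order condition \eqref{ssc}, one additional discrete biharmonic solve yields reliability and global efficiency up to the usual oscillation (Theorem \ref{global}).
\item Up to second-order terms, \eqref{etaP} is locally efficient on interior triangles with no edge close to an asymptotic direction of the deflection (Theorem \ref{local}).
\end{itemize}

The mechanism is an exact identity. For one affine moment field, the consistency error on a triangle with a horizontal edge is a second difference of the abscissae of its vertices (Lemma \ref{affine}). A slowly oscillating displacement of the vertices therefore produces a slowly oscillating adjoint error. On each patch this error is almost a quadratic polynomial, which could equally well have been caused by data outside the patch.

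The counterexamples use special data, an active control constraint and strongly graded meshes. Theorem \ref{main}$(c)$ is not asserted for bisection meshes. Nor does it exclude a locally computed estimator that is reliable and only globally efficient.

\subsection*{Organisation}

Section \ref{s2} collects the formulations and auxiliary results. Section \ref{s3} proves the negative results, and Sections \ref{s4} and \ref{s5} prove the positive ones. The Appendix constructs Airy functions with prescribed Taylor polynomials.

\subsection*{Notations}

Points are written $z=(x,y)$, the unit vectors are $e_x,e_y$, and $B_r$ is the disc of radius $r$ about the origin. The symbols $(\cdot,\cdot)$, $\|\cdot\|$, $\|\cdot\|_\omega$ and $\|\cdot\|_\infty$ denote the $L^2(\Omega)$ product and the norms of $L^2(\Omega)$, $L^2(\omega)$ and $L^\infty(\Omega)$. Derivatives of discrete functions are taken piecewise, $\|v\|_\NC:=\|D^2v\|$, and $\|\cdot\|_{2,\omega}$ is the full piecewise $H^2$ norm on $\omega$. The symmetric gradient is $\varepsilon(\cdot)$. Operators act componentwise on pairs. The constants hidden in $\lesssim$ and $\approx$ depend on a mesh only through its smallest angle.

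\section{Weak and Finite Element Formulations}\label{s2}

\subsection{Weak formulation}

Set $V:=H^2_0(\Omega)$, $\bV:=V\times V$, $A(\Psi,\Phi):=(D^2\Psi,D^2\Phi)$ and
\begin{align*}
S(\Psi,u)&:=\big(f+u+[\psi_1,\psi_2],\ -\tfrac12[\psi_1,\psi_1]\big),\\
\sigma(\Psi,\Theta)&:=\big(\cof(\theta_1D^2\psi_2-\theta_2D^2\psi_1),\ \cof(\theta_1D^2\psi_1)\big),\\
r(\Psi,\Theta)&:=\big([\psi_2,\theta_1]-[\psi_1,\theta_2],\ [\psi_1,\theta_1]\big).
\end{align*}
In this notation the optimality system of \cite{CDNS} reads, for all $\Phi\in\bV$,
\begin{subequations}\label{opt}
\begin{align}
A(\bPsi,\Phi)&=(S(\bPsi,\bar u),\Phi),\label{state}\\
A(\bTheta,\Phi)&=(\sigma(\bPsi,\bTheta),D^2\Phi)+(\bPsi-\Psi_d,\Phi),\label{adj}\\
\bar u&=\Pi_{[u_a,u_b]}(-\bar\theta_1/\alpha),
\end{align}
\end{subequations}
where $\Pi_{[u_a,u_b]}$ is the pointwise projection onto $[u_a,u_b]$. The form $([\cdot,\cdot],\cdot)$ is symmetric in all three arguments on $V$. Hence
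\begin{equation}\label{sym}
(\sigma(\Psi,\Theta),D^2\Phi)=(r(\Psi,\Theta),\Phi)\quad\text{for all }\Psi,\Theta,\Phi\in\bV,
\end{equation}
and \eqref{adj} means $\Delta^2\bTheta=\bar R:=\bPsi-\Psi_d+r(\bPsi,\bTheta)$. The components of $\bPsi$ and $\bTheta$ lie in $H^{2+\gamma}(\Omega)\subset W^{2,4}(\Omega)$ for some $\gamma>1/2$, and $\gamma=1$ if $\Omega$ is convex \cite{BR,CDNS}.

A solution is {\it regular} if the linearisation of \eqref{state} at $\bPsi$ is an isomorphism from $\bV$ to $\bV'$. For $u$ close to $\bar u$ in $L^2(\Omega)$, the equations \eqref{state}--\eqref{adj} then have a locally unique solution $(\Psi_u,\Theta_u)$, which depends smoothly on $u$. The reduced cost $j(u):=\mathcal J(\Psi_u,u)$ has the gradient $\theta_{u,1}+\alpha u$. The {\it second-order sufficient condition} (cf.\ \cite{CMR}) asks for $c_0,c_1>0$ with
\begin{equation}\label{ssc}
j''(\bar u)v^2\ge c_0\|v\|^2\quad\text{for all }v\in U_{ad}-\bar u\text{ that vanish where }|\bar\theta_1+\alpha\bar u|>c_1 .
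\end{equation}

\subsection{Discrete formulation}

Let $\T$ be a conforming triangulation with mesh-size function $h_\T|_K=h_K$ and largest mesh-size $h_{\max}$. Let $\Pi_q$ be the $L^2$ projection onto the piecewise polynomials $\mathcal P_q(\T)$. Set $\omega_0(K):=K$, and let $\omega_{m+1}(K)$ be the union of the triangles that touch $\omega_m(K)$.

The Morley space $V_\M\subset\mathcal P_2(\T)$ consists of the functions whose values at vertices and normal derivatives at edge midpoints are single-valued and vanish on $\partial\Omega$. The scheme of \cite{CDNS} seeks $\Psi_\M,\Theta_\M\in\bV_\M:=V_\M\times V_\M$ and $u_h\in\mathcal P_0(\T)$ such that, for all $\Phi_\M\in\bV_\M$,
\begin{subequations}\label{dopt}
\begin{align}
A(\Psi_\M,\Phi_\M)&=(S(\Psi_\M,u_h),\Phi_\M),\label{dstate}\\
A(\Theta_\M,\Phi_\M)&=(\sigma(\Psi_\M,\Theta_\M),D^2\Phi_\M)+(\Psi_\M-\Psi_d,\Phi_\M),\label{dadj}\\
u_h&=\Pi_{[u_a,u_b]}(-\Pi_0\theta_{\M,1}/\alpha).
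\end{align}
\end{subequations}
Write $S_\M:=S(\Psi_\M,u_h)$, $R_\M:=\Psi_\M-\Psi_d+r(\Psi_\M,\Theta_\M)$ and $\widetilde u_h:=\Pi_{[u_a,u_b]}(-\theta_{\M,1}/\alpha)$. An edge $E$ has length $h_E$, unit tangent $\tau_E$ and unit normal $\nu_E$. The jump across $E$ is $[\cdot]_E$, which means the trace if $E\subset\partial\Omega$. Define
\[
\eta_{\res,K}^2:=h_K^4\|(S_\M,R_\M)\|_K^2+\|\widetilde u_h-u_h\|_K^2+\sum_{E\subset\partial K}h_E\big\|[D^2(\Psi_\M,\Theta_\M)\tau_E]_E\big\|_{L^2(E)}^2 .
\]
An estimator without the index $K$ is the Euclidean norm of its indicators. Up to fixed weights, and with boundary edges included, the estimator of \cite{CDNS} is $(\eta_\res^2+\eta_P^2)^{1/2}$.

For a union $\omega$ of triangles, set
\begin{align*}
\err(\omega)^2&:=\|\bPsi-\Psi_\M\|_{2,\omega}^2+\|\bTheta-\Theta_\M\|_{2,\omega}^2+\|\bar u-u_h\|_\omega^2,\\
\hot(\omega)&:=\big\|h_\T^2\big(1+|f|+|\Psi_d|+|D^2\Psi_\M|^2+|D^2\Theta_\M|^2\big)\big\|_\omega ,
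\end{align*}
and omit the argument when $\omega=\Omega$. The higher-order term $\hot$ is deliberately generous. It dominates $\osc:=\|h_\T^2(1-\Pi_0)(f,\Psi_d)\|$ and, for bounded $\Psi_\M$, both volume residuals. Split each discrete Hessian into the mean of the exact Hessian and a piecewise constant difference $M$. Jensen's inequality and $\|h_K^2|M|^2\|_K\approx h_K\|M\|_K^2$ show that $\hot$ is of second order:
\begin{equation}\label{hot}
\hot\lesssim\big\|h_\T^2\big(1+|f|+|\Psi_d|+|D^2\bPsi|^2+|D^2\bTheta|^2\big)\big\|+h_{\max}\err^2 .
\end{equation}

\subsection{Auxiliary results}

\begin{lem}[Interpolation and companion operators {\cite[Section 2.3]{CDNS}}]\label{tools}
There are linear maps $I_\M:V\to V_\M$ (the Morley interpolation) and $J:V_\M\to V$ such that, for $v\in V$ and $v_\M\in V_\M$,
\begin{itemize}
\item[$(a)$] $D^2I_\M v=\Pi_0D^2v$ and $\|h_\T^{-2}(1-I_\M)v\|\lesssim\|v\|_\NC$;
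\item[$(b)$] $\Pi_0D^2Jv_\M=D^2v_\M$ and
\[
\|h_\T^{-2}(1-J)v_\M\|^2+\|(1-J)v_\M\|_\NC^2\lesssim\sum_Eh_E\|[D^2v_\M\tau_E]_E\|_{L^2(E)}^2;
\]
\item[$(c)$] $h_E^{1/2}\|[D^2v_\M\tau_E]_E\|_{L^2(E)}\lesssim\|D^2(v_\M-v)\|_{\omega_1(K)}$ for every edge $E$ of $K$;
\item[$(d)$] $\|v+v_\M\|_\infty+\|v+v_\M\|_{2,\Omega}\lesssim\|v+v_\M\|_\NC$.
\end{itemize}
\end{lem}

The nonlinear terms are always estimated by $(d)$ and
\begin{equation}\label{nl}
\|\sigma(\Psi,\Theta)\|\lesssim\|\Psi\|_\NC\|\Theta\|_\infty,\qquad \|[v,w]\|_{L^1(\omega)}\le\|D^2v\|_\omega\|D^2w\|_\omega .
\end{equation}

\begin{lem}[Consistency]\label{cons}
Let the matrix field $M$ and the function $g$ be square integrable, with $(M,D^2\varphi)=(g,\varphi)$ for all $\varphi\in V$. Then, for all $\varphi_\M\in V_\M$,
\[
|(M,D^2\varphi_\M)-(g,\varphi_\M)|\lesssim\big(\|(1-\Pi_0)M\|+\|h_\T^2g\|\big)\|\varphi_\M\|_\NC .
\]
\end{lem}
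\begin{proof}
The difference equals $((1-\Pi_0)M,D^2(1-J)\varphi_\M)-(g,(1-J)\varphi_\M)$. Apply Lemma \ref{tools}$(b)$--$(c)$ with $v=0$.
\end{proof}

Let $I_1$ denote piecewise affine nodal interpolation. Part $(a)$ of the next lemma is the orthogonality in the discrete Helmholtz decomposition of \cite{CGH}.

\begin{lem}[Affine moment fields]\label{affine}
Let $\beta$ be a quadratic vector field, let $\beta_h$ be a continuous piecewise affine vector field, and set $T:=\cof\Pi_0\varepsilon(\beta-\beta_h)$.
\begin{itemize}
\item[$(a)$] $(\cof\varepsilon(\beta),D^2\varphi_\M)=(T,D^2\varphi_\M)$ for all $\varphi_\M\in V_\M$.
\item[$(b)$] Let $\beta=(y^2,xy)$ and $\beta_h=I_1\beta$. If $K$ has the vertices $(x_0,y_0)$ and $(x_\pm,y_0+s)$, then
\[
T|_K=\tfrac13(x_+-2x_0+x_-)\,e_x\otimes e_x .
\]
\item[$(c)$] Let $K$ be right isosceles with hypotenuse of length $2d$, and let $\lambda_P$ be the barycentric coordinate of the vertex $P$ at the right angle. If $\beta=(0,|z|^2/2)$ and $\beta_h=I_1\beta+(0,d^2\lambda_P/3)$ on $K$, then $T|_K=0$.
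\end{itemize}
\end{lem}
\begin{proof}
$(a)$ Cofactors of Hessians are divergence-free. Lemma \ref{tools}$(b)$ and density therefore give $(\cof\varepsilon(\beta_h),D^2\varphi_\M)=(D\beta_h,\cof D^2J\varphi_\M)=0$.

$(b)$ A translation changes $\beta$ by an affine field, so assume $x_0=y_0=0$. Then $I_1\beta=(sy,sx)$ on $K$, and the centroid is $(x_++x_-,2s)/3$. Consequently
\[
\varepsilon(\beta)=\begin{pmatrix}0&3y/2\\3y/2&x\end{pmatrix},\qquad
\Pi_0\varepsilon(\beta)=\begin{pmatrix}0&s\\s&(x_++x_-)/3\end{pmatrix},\qquad
\varepsilon(I_1\beta)=\begin{pmatrix}0&s\\s&0\end{pmatrix}.
\]

$(c)$ The gradient of $I_1(|z|^2/2)$ is the circumcentre $O$, which is the midpoint of the hypotenuse. Also $d^2\nabla\lambda_P=P-O$. The second component of $\beta_h$ thus has the gradient $O+(P-O)/3$, and this is the centroid $\Pi_0z$.
\end{proof}

\section{Failure of Local Error Control}\label{s3}

The main results are stated first and proved at the end of the section. Throughout the section, $\Omega:=\{|x|+|y|<1\}$, and $\alpha>0$ and $0<u_a<u_b$ are arbitrary but fixed. All triangulations have angles of at least $30^\circ$.

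\begin{defn}\label{comp}
Fix $f$, $m\ge0$ and $q\ge2$. Indicators $\eta_K(\T,\Psi_d)\ge0$ are {\it $(m,q)$-computable} if $\eta_K(\T,\Psi_d)=\eta_K(\T,\Psi_d')$ whenever $\Pi_q\Psi_d=\Pi_q\Psi_d'$ in $\Omega$ and $\Psi_d=\Psi_d'$ on $\omega_m(K)$.
\end{defn}

The system \eqref{dopt} sees $\Psi_d$ only through $\Pi_2\Psi_d$. Hence $\eta_K$ may be any function of the whole mesh, the whole discrete solution, $f$, $\Pi_q\Psi_d$ and $\Psi_d|_{\omega_m(K)}$. No continuity is required. The definition covers residual, averaging and hierarchical indicators, and indicators from local problems.

\begin{thm}[Reliability excludes local efficiency]\label{main}
For every $n\in\mathbb N$ there are square integrable data $f,\Psi_d^0$ of class $C^n$ in $\Omega$, numbers $\rho,\delta_0>0$, and triangulations $(\T_N)_{N\ge N_0}$ with $h_{\max}\to0$, with the following properties.
\begin{itemize}
\item[$(a)$] If $\|\Psi_d-\Psi_d^0\|\le\delta_0$, then each of \eqref{opt} and \eqref{dopt} has exactly one solution whose state and adjoint have energy norm at most $\rho$. The continuous solution is regular and satisfies \eqref{ssc}. These are the solutions meant below.
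\item[$(b)$] For $\Psi_d=\Psi_d^0$, the error on $\T_N$ is nonzero and tends to zero, and
\[
\eta_\res+\hot\lesssim N^{-1}\err,\qquad \eta_P\gtrsim N\err .
\]
\item[$(c)$] Let $\eta_K$ be $(m,q)$-computable for some $m,q$. Suppose that there are $C_{\rm eff}$ and $0<\delta\le\delta_0$ such that
\begin{equation}\label{loceff}
\eta_K(\T_N,\Psi_d)\le C_{\rm eff}\big(\err(\omega_m(K))+\hot(\omega_m(K))\big)
\end{equation}
for all large $N$, all $K\in\T_N$ and all $\Psi_d\in\Psi_d^0+C_c^\infty(\Omega)^2$ with $\|\Psi_d-\Psi_d^0\|\le\delta$. Then, for $\Psi_d=\Psi_d^0$ and all large $N$,
\[
\eta+\hot\le C(1+C_{\rm eff})N^{-1}\err ,
\]
where $C$ depends only on $m$ and the problem. In particular, $\eta+\hot$ is not reliable.
\end{itemize}
\end{thm}

\begin{thm}[Inefficiency under bisection]\label{nvb}
For every $n\in\mathbb N$ there are square integrable data of class $C^n$ in $\Omega$ with the property in Theorem \ref{main}$(a)$, and newest-vertex bisection refinements $\T_N$ of one initial mesh with $h_{\max}\to0$, such that $\eta_P\gtrsim N^2(\err+\hot)$.
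\end{thm}

\subsection{The data}

The {\it Airy function} of $\psi\in V$ is the solution $v\in V$ of $\Delta^2v=-\frac12[\psi,\psi]$. Since the second equation in \eqref{vk} has no load, the Airy function cannot be chosen freely. The next lemma, proved in the Appendix, provides enough freedom.

\begin{lem}[Prescribed Taylor polynomial]\label{airy}
Every biharmonic polynomial of degree at most $d$ is the Taylor polynomial of degree $d$ at the origin of the Airy function of some $\psi\in C_c^\infty(\Omega\setminus\overline{B}_{1/4})$.
\end{lem}

Set $p:=n+5$, $y_k:=2^{-k}$, $z_k:=(0,y_k)$ and $\kappa_k:=y_k^p$. Choose $\phi\in C_c^\infty(3/4,5/4)$ equal to $1$ near $1$, and define $F$ by
\[
F''(y)=\sum_{k\ge4}\kappa_k\,\phi(y/y_k),\qquad F(0)=F'(0)=0 .
\]
Then $F\in C^{p+1}(\mathbb R)$, and $F''=\kappa_k$ near $y_k$. Let $\chi_0\in C_c^\infty(B_{1/4})$ equal $1$ on $B_{1/8}$. The bracket of $\chi_0F(y)$ with itself vanishes on $B_{1/8}$, so its Airy function is biharmonic there. Airy functions add when the supports of the deflections are disjoint. Adding a function from Lemma \ref{airy} with $d=p+3$ therefore gives $\psi_1\in C_c^{p+1}(\Omega)$, with Airy function $\psi_2$, such that
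\begin{equation}\label{psi}
\psi_1=F(y),\qquad \psi_2=\tfrac32xy+O(|z|^{p+4})\qquad\text{in }B_{1/8}.
\end{equation}
The function $\psi_2$ is analytic in $B_{1/8}$ and belongs to $H^3(\Omega)\cap C^{p+1}(\Omega)$. For a small $0<t\le1$, set
\begin{gather}
\bPsi:=(t\psi_1,\ t^2\psi_2),\qquad \bTheta:=\chi_0\,(tF'(y),\ -t^2x),\qquad \bar u:=u_a,\label{sol}\\
f:=\Delta^2\bar\psi_1-[\bar\psi_1,\bar\psi_2]-u_a,\qquad \Psi_d^0:=\bPsi+r(\bPsi,\bTheta)-\Delta^2\bTheta .\label{data}
\end{gather}
These data are of class $C^n$ in $\Omega$ and satisfy $\|f+u_a\|+\|\Psi_d^0\|=O(t)$. The equations \eqref{state}--\eqref{adj} hold by construction.

\begin{proof}[Proof of Theorem \ref{main}$(a)$]
By \eqref{nl} and Lemma \ref{tools}$(d)$, there is a mesh-independent $\rho>0$ such that
\begin{equation}\label{half}
|(S(\Psi,u)-S(\Psi',u),\Phi)|\le\tfrac12\|\Psi-\Psi'\|_\NC\|\Phi\|_\NC,\qquad \|\sigma(\Psi,\Phi)\|\le\tfrac12\|\Phi\|_\NC
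\end{equation}
for all $\Psi,\Psi',\Phi\in\bV+\bV_\M$ with $\|\Psi\|_\NC,\|\Psi'\|_\NC\le\rho$. Reduce $\rho$ so that $\|\Theta\|_\NC\le\rho$ implies $\|\Theta\|_\infty\le\alpha u_a/2$. Every continuous or discrete solution in the ball then has the control $u_a$.

For this control and small $t$, the contraction principle gives a unique state in the ball, of norm $O(t)$. It then gives a unique adjoint, of norm $O(t+\delta_0)$. Fix $t$ and $\delta_0$ so small that these, and the functions in \eqref{sol}, lie in the ball. By \eqref{half} the linearised state operator is coercive, so the solution is regular. Finally $\bar\theta_1+\alpha\bar u\ge\alpha u_a/2$ everywhere, so \eqref{ssc} holds trivially with $c_1=\alpha u_a/4$.
\end{proof}

From now on $t$ is fixed, and constants may depend on it. Note that the state does not depend on $\Psi_d$.

\subsection{The triangulations}

{\bf Reference mesh.} Let $N$ be large, $L:=2N^5$ and $\widehat Q:=\{|x|+|y|<L\}$. Tile $\widehat Q$ by the right isosceles triangles with vertices $(i,j)$, $(i-1,j+s)$, $(i+1,j+s)$, where $i+j$ is even and $s=\pm1$. Let $\chi\in C_c^\infty(\widehat Q)$ vanish within distance $2N$ of $\partial\widehat Q$ and equal $1$ beyond distance $3N$, with $|D^l\chi|\lesssim N^{-l}$ for $l\le3$. Move each vertex horizontally by
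\[
(i,j)\longmapsto(i+\chi(i,j)v(i),\,j),\qquad v(x):=cN\sin(x/N).
\]
The piecewise affine interpolant of the displacement has Lipschitz constant $\lesssim c$ and vanishes near $\partial\widehat Q$. For a small absolute constant $0<c\le1/2$, the result is thus a triangulation $\widehat\T_N$ of $\widehat Q$ with angles of at least $30^\circ$.

The relation $w''(s+c\sin s)=-\frac c3\sin s$ defines a smooth, odd, $2\pi$-periodic function $w''$. It has mean zero, so it has a $2\pi$-periodic second primitive $w$. The function $\widehat W:=\chi\,Nw(x/N)$ satisfies
\begin{equation}\label{What}
|D^l\widehat W|\lesssim N^{1-l}\quad(l\le3),\qquad \|D^2\widehat W\|_{\widehat Q}\approx L/N\approx N^4 .
\end{equation}
Let $\widehat T$ be the field $T$ of Lemma \ref{affine} on $\widehat\T_N$, for $\beta=(y^2,xy)$ and $\beta_h=I_1\beta$. On a triangle at distance at least $5N$ from $\partial\widehat Q$, whose apex came from $(i,j)$, Lemma \ref{affine}$(b)$ gives
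\[
\widehat T=\tfrac13\big(v(i+1)-2v(i)+v(i-1)\big)e_x\otimes e_x=D^2\widehat W+O(N^{-2}).
\]
Indeed, $D^2\widehat W=\frac13v''(i)\,e_x\otimes e_x$ at the displaced apex. The other triangles cover an area $\lesssim LN$, on which both fields are bounded. Hence
\begin{equation}\label{That}
\|\widehat T-D^2\widehat W\|_{\widehat Q}\lesssim LN^{-2}+(LN)^{1/2}\lesssim N^3 .
\end{equation}

\noindent{\bf Mesh of $\Omega$.} Choose $k\ge4$ with $y_k\le N^{-2}$, and then a small power $h$ of $1/2$. All squares below have sides parallel to those of $\Omega$, and the size of a square is half its diagonal. The set $Q:=z_k+h\widehat Q$ is a union of dyadic subsquares of $\Omega$ of size $h$. Give $Q$ the scaled copy of $\widehat\T_N$.

Surround $Q$ by one ring of squares of size $h$, then one ring of size $h/2$, and so on down to size $h^3$. Fill the rest of $\Omega$ with squares of size $h^3$. Triangulate each square outside $Q$ by joining its centre to its corners and to the hanging nodes, which are midpoints of its sides. This gives a conforming triangulation $\T=\T(N,k,h)$ with $h_{\max}\approx h$, whose triangles outside $Q$ are right isosceles. The $j$th ring has $\lesssim2^jL$ squares of size $2^{-j}h$, so
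\begin{equation}\label{hsize}
\|h_\T\|_Q\approx Lh^2,\qquad \|h_\T\|_{\Omega\setminus Q}\lesssim L^{1/2}h^2 .
\end{equation}
Finally set
\begin{equation}\label{scale}
a:=t^3\kappa_kh^2,\qquad W(z):=ah\,\widehat W\big((z-z_k)/h\big).
\end{equation}
Then $W\in C_c^\infty(Q)$ and $\|W\|_\NC\approx aN^4$.

\subsection{Expansion of the error}

Below, $o(h^2)$ refers to $h\to0$ with $N$ and $k$ fixed. The constants in $\lesssim$ do not depend on $N$, $k$ or $h$.

\begin{lem}[Leading term]\label{expand}
Let $\Psi_d=\Psi_d^0$, let $N$ be large and $y_k\le N^{-2}$, and let $h$ be sufficiently small in terms of $N$ and $k$. Then $Z:=\Theta_\M-\bTheta-(W,0)$ satisfies
\[
\|\bPsi-\Psi_\M\|_\NC+\|Z\|_\NC+\hot\lesssim aN^3 .
\]
\end{lem}
\begin{proof}
{\bf Step 1 (approximation terms).} As $h\to0$, the set $Q$ and the rings shrink to $z_k$, while $h_\T\lesssim h^3$ elsewhere. If $g\in H^1(\Omega)$ is $C^1$ near $z_k$, the Poincar\'e inequality and \eqref{hsize} give
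\[
\|(1-\Pi_0)g\|\lesssim\|h_\T\nabla g\|\lesssim Lh^2|\nabla g(z_k)|+o(h^2).
\]
Likewise $\|h_\T^2g\|=o(h^2)$ if $g\in L^2(\Omega)$ is bounded near $z_k$.

Set $\sigma^*:=(t^3\kappa_k\cof\varepsilon(\beta),0)$ with $\beta=(y^2,xy)$. Near $z_k$, the function $\bar\psi_1$ is quadratic and $\bTheta$ is affine. With $\widetilde\psi:=\psi_2-\frac32xy$, the components of $\sigma(\bPsi,\bTheta)$ there are
\[
t^3\cof\left(\begin{pmatrix}0&\frac32F'(y)\\ \frac32F'(y)&\kappa_kx\end{pmatrix}+F'(y)D^2\widetilde\psi\right)
\quad\text{and}\quad t^2\kappa_kF'(y)\,e_x\otimes e_x .
\]
By \eqref{psi} and $F''=\kappa_k$, the gradients at $z_k$ of $D^2\bPsi$, $D^2\bTheta$ and $\sigma(\bPsi,\bTheta)-\sigma^*$ are $\lesssim y_k^{p+1}\le\kappa_kN^{-2}$. For small $h$ it follows that
\begin{align*}
\xi:={}&\big\|(1-\Pi_0)\big(D^2\bPsi,\ D^2\bTheta,\ \sigma(\bPsi,\bTheta)-\sigma^*\big)\big\|+\big\|h_\T^2\big(S(\bPsi,\bar u),\ \bPsi-\Psi_d^0\big)\big\|\\
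\lesssim{}&Lh^2\kappa_kN^{-2}+o(h^2)\lesssim aN^3 .
\end{align*}

{\bf Step 2 (state).} Recall that $u_h=\bar u$. Lemma \ref{cons}, \eqref{dstate} and \eqref{half} imply
\[
A(\bPsi-\Psi_\M,\Phi_\M)\le\big(C\xi+\tfrac12\|\bPsi-\Psi_\M\|_\NC\big)\|\Phi_\M\|_\NC .
\]
For $\Phi_\M=I_\M\bPsi-\Psi_\M$ the left-hand side is $\|\Phi_\M\|_\NC^2$. Since $\|\bPsi-\Psi_\M\|_\NC\le\xi+\|\Phi_\M\|_\NC$, this proves $\|\bPsi-\Psi_\M\|_\NC\lesssim\xi$.

{\bf Step 3 (adjoint).} The affine field $\sigma^*$ is orthogonal to $D^2\bV$. Hence Lemma \ref{cons} applies componentwise to $M=D^2\bTheta-\sigma(\bPsi,\bTheta)+\sigma^*$ and $g=\bPsi-\Psi_d^0$. Subtract the resulting relation from \eqref{dadj}, and use Step 2 to replace $\Psi_\M$ by $\bPsi$. This gives
\begin{equation}\label{erreq}
A(\Theta_\M-\bTheta,\Phi_\M)=(\sigma(\bPsi,\Theta_\M-\bTheta),D^2\Phi_\M)+(\sigma^*,D^2\Phi_\M)+O(\xi)\|\Phi_\M\|_\NC .
\end{equation}
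By Lemma \ref{affine}$(a)$, $(\sigma^*,D^2\Phi_\M)=(T^*,D^2\varphi_{\M,1})$ with $T^*:=t^3\kappa_k\cof\Pi_0\varepsilon(\beta-I_1\beta)$. On $Q$ this field is the scaled copy of $(a/h)\widehat T$. Outside $Q$ it satisfies $|T^*|\lesssim\kappa_kh_\T$. Therefore \eqref{That} and \eqref{hsize} show
\[
\|(1-\Pi_0)D^2W\|\le\|T^*-D^2W\|\lesssim aN^3 .
\]
Moreover $\|\sigma(\bPsi,(W,0))\|\lesssim\|W\|_\infty\lesssim ahN$. With \eqref{half}, the identity \eqref{erreq} now implies
\[
A(Z,\Phi_\M)\le\big(CaN^3+\tfrac12\|Z\|_\NC\big)\|\Phi_\M\|_\NC .
\]
Choose $\Phi_\M=\Theta_\M-I_\M(\bTheta+(W,0))$. Then $A(Z,\Phi_\M)=\|\Phi_\M\|_\NC^2$ and $\|Z-\Phi_\M\|_\NC\lesssim aN^3$, so $\|Z\|_\NC\lesssim aN^3$. In particular $\err\lesssim aN^4$, and \eqref{hot} with Step 1 gives $\hot=o(h^2)$.
\end{proof}

\subsection{Invisible perturbations and proofs of the theorems}

\begin{lem}[Invisible loads]\label{invisible}
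Let $B\subset\widehat Q$ be a closed disc, $P$ a quadratic polynomial and $q\in\mathbb N$. There is $\zeta\in C_c^\infty(\widehat Q)$ with $\zeta=P$ near $B$ and $\Pi_q\Delta^2\zeta=0$ on $\widehat\T_N$.
\end{lem}
\begin{proof}
Take $\zeta_0\in C_c^\infty(\widehat Q)$ equal to $P$ near $B$. Set $O:=\widehat Q\setminus B$ and $Y:=\Pi_q\Delta^2C_c^\infty(O)\subset\mathcal P_q(\widehat\T_N)$. If $g\in\mathcal P_q(\widehat\T_N)$ is orthogonal to $Y$, then $g$ is biharmonic, hence analytic, in the connected set $O$. It therefore agrees on $O$ with a single biharmonic polynomial $g_0$. Since $\Delta^2\zeta_0$ is supported in $O$,
\[
\int g\,\Delta^2\zeta_0=\int g_0\,\Delta^2\zeta_0=0 .
\]
Thus $\Pi_q\Delta^2\zeta_0\in Y^{\perp\perp}=Y$. Subtract the corresponding element of $C_c^\infty(O)$ from $\zeta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}$(b)$--$(c)$]
{\bf Step 1 (choice of $\T_N$).} For $K\in\widehat\T_N$, let $B_K$ be the closed disc of radius $N/2$ about its centroid. If $B_K$ does not meet $\supp\widehat W$, set $\widehat\zeta_K:=0$. Otherwise $B_K\subset\widehat Q$. In that case take $\widehat\zeta_K$ from Lemma \ref{invisible}, with $B=B_K$, $q=N$, and $P$ the quadratic Taylor polynomial of $\widehat W$ at the centroid.

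These finitely many functions depend only on $N$. Choose $k$ so large that $y_k\le N^{-2}$ and $\kappa_k\|\Delta^2\widehat\zeta_K\|_{\widehat Q}\le1/N$ for all $K$. Then choose $h\le N^{-3}$ so small that Lemma \ref{expand} applies, that $F''=\kappa_k$ and $\chi_0=1$ on $Q$, and that $h\sup|\widehat\zeta_K|\le N^{-2}$ for all $K$. Set $\T_N:=\T(N,k,h)$.

{\bf Step 2 (proof of $(b)$).} Lemma \ref{expand} and $\|W\|_\NC\approx aN^4$ give
\begin{equation}\label{errsize}
\err\approx aN^4
\end{equation}
for large $N$, and this tends to zero. The volume residuals are $\lesssim\hot$, and $\widetilde u_h=u_h=u_a$. By Lemma \ref{tools}$(c)$, with the conforming functions $\bPsi$ and $\bTheta+(W,0)$, the jump terms are $\lesssim\|\bPsi-\Psi_\M\|_\NC+\|Z\|_\NC$. Hence $\eta_\res+\hot\lesssim aN^3$.

For $\eta_P$, keep the term $(i,j)=(1,2)$ on $Q$ and replace the discrete functions by the exact ones. By Lemma \ref{tools}$(d)$ this costs at most $C\err$, so
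\begin{equation}\label{lower}
\eta_P\ge t^3\kappa_k\|(1-\Pi_0)x\|_Q-C\err\gtrsim aN^5 .
\end{equation}

{\bf Step 3 (one comparison problem for each triangle).} For $K\subset\overline Q$, obtain $\zeta_K$ from $\widehat\zeta_K$ by the scaling \eqref{scale}. For the other triangles set $\zeta_K:=0$. Define
\[
\Psi_d^K:=\Psi_d^0-(\Delta^2\zeta_K,0).
\]
For $K\subset\overline Q$ one has $\|\Delta^2\zeta_K\|=t^3\kappa_k\|\Delta^2\widehat\zeta_K\|_{\widehat Q}\le1/N$. Let $N\ge\max\{q,1/\delta\}$ be large in terms of $m$. Every patch $\omega_m(K)$ has diameter $\lesssim(m+1)h$. It therefore lies in the scaled disc $B_K$ if $K\subset\overline Q$, and misses $\supp W$ otherwise.

It follows that $\Psi_d^K=\Psi_d^0$ on $\omega_m(K)$ and $\Pi_q\Psi_d^K=\Pi_q\Psi_d^0$. The two problems thus have the same discrete solution, the same $\eta_K$ and the same $\hot(\omega_m(K))$.

The exact solution for $\Psi_d^K$ has the state $\bPsi$ and the control $u_a$. Write its adjoint as $\bTheta+(\zeta_K,0)+\Xi_K$. By \eqref{adj},
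\[
A(\Xi_K,\Phi)=\big(\sigma(\bPsi,\Xi_K+(\zeta_K,0)),D^2\Phi\big)\quad\text{for all }\Phi\in\bV .
\]
Hence \eqref{nl} and \eqref{half} give $\|\Xi_K\|_{2,\Omega}\lesssim\|\zeta_K\|_\infty\le aN^{-2}$.

{\bf Step 4 (proof of $(c)$).} Constants may now depend on $m$. Apply \eqref{loceff} to $\Psi_d^K$ and write $\omega:=\omega_m(K)$. This gives
\[
\eta_K(\T_N,\Psi_d^0)\le C_{\rm eff}\big(\|\bPsi-\Psi_\M\|_{2,\omega}+\|Z\|_{2,\omega}+\hot(\omega)+\|W-\zeta_K\|_{2,\omega}+\|\Xi_K\|_{2,\Omega}\big).
\]
Taylor's theorem and \eqref{What} show $\|W-\zeta_K\|_{2,\omega}\lesssim aN^{-2}$. The last two terms vanish unless $K$ is one of the $O(L^2)$ triangles in $\overline Q$. Square, sum over $K$, and use the finite overlap of the patches and Lemma \ref{expand}. The result is
\[
\eta\lesssim C_{\rm eff}\,(aN^3+LaN^{-2})\lesssim C_{\rm eff}\,aN^3 .
\]
Together with $\hot\lesssim aN^3$ and \eqref{errsize}, this proves $(c)$.
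\end{proof}

\begin{proof}[Proof of Theorem \ref{nvb}]
Keep $\bPsi$, replace the adjoint in \eqref{sol} by $\bTheta:=\chi_0\,(t\,xF''(y)/3,\ -t^2y)$, and define the data by \eqref{data}. The proof of Theorem \ref{main}$(a)$ is unchanged. Use the same squares as before, but cut each square of size $h$ in $Q$ along both diagonals and move no vertex. The mesh is conforming. All its triangles descend, by bisection of hypotenuses, from the four triangles that the diagonals cut out of $\Omega$. It is therefore a newest-vertex bisection mesh.

Steps 1 and 2 in the proof of Lemma \ref{expand} hold with $\beta=(0,|z|^2/2)$, for which $\varepsilon(\beta)=\left(\begin{smallmatrix}0&x/2\\x/2&y\end{smallmatrix}\right)$. In Step 3, modify $I_1\beta$ at the centres of the squares in $Q$ as in Lemma \ref{affine}$(c)$. Then $T^*=0$ on $Q$, and the argument applies with $W=0$. Thus $\err+\hot\lesssim aN^3$ for $y_k\le N^{-2}$ and small $h$. The bound \eqref{lower} holds with $y$ in place of $x$.
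\end{proof}

\begin{rem}
These results are consistent with \cite[Theorem 5.1]{CDNS}. On $\T(N,k,h)$ the remainder $\|(1-\Pi_0)\bTheta\|_\infty$ in that theorem is of order $h$, whereas the error is $O(h^2)$. Step 1 in the proof of Lemma \ref{expand} also shows that \eqref{dopt} is not quasi-optimal: in Theorem \ref{main}$(b)$ the best-approximation error is $\lesssim N^{-1}\err$.
\end{rem}

\section{Reliability and Global Efficiency}\label{s4}

The part of the error that local indicators miss can be computed globally. Let $\Theta_\M^\sharp\in\bV_\M$ solve
\[
A(\Theta_\M^\sharp,\Phi_\M)=(R_\M,\Phi_\M)\quad\text{for all }\Phi_\M\in\bV_\M,
\]
and set $\mu:=\|\Theta_\M-\Theta_\M^\sharp\|_\NC$. This is one linear system with the Morley biharmonic matrix and two right-hand sides. By \eqref{dadj}, $\mu$ is the dual norm on $\bV_\M$ of the defect in \eqref{sym} at $(\Psi_\M,\Theta_\M)$. In this section and the next, $\Omega$ and the data are arbitrary.

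\begin{thm}[Global equivalence]\label{global}
Let $(\bPsi,\bTheta,\bar u)$ be a regular solution of \eqref{opt} that satisfies \eqref{ssc}. There is $\epsilon>0$ such that every solution of \eqref{dopt} with $\err\le\epsilon$ satisfies
\[
\err\lesssim\eta_\res+\mu\lesssim\err+\osc .
\]
The number $\epsilon$ and the constants depend only on the continuous problem, its solution and the smallest angle of $\T$.
\end{thm}
\begin{proof}
Set $\ell(\Phi):=A(\Theta_\M,\Phi)-(R_\M,\Phi)$, so that $\mu$ is the norm of $\ell$ on $\bV_\M$.

{\bf Step 1 (efficiency).} The bound $\eta_\res\lesssim\err+\osc$ is proved in \cite[(5.1)--(5.3) and Lemma 5.4]{CDNS}. Lemma \ref{tools}$(b)$ and $\Delta^2\bTheta=\bar R$ give
\[
\ell(\Phi_\M)=A(\Theta_\M-\bTheta,J\Phi_\M)+(\bar R-R_\M,J\Phi_\M)-(R_\M,(1-J)\Phi_\M).
\]
By \eqref{nl}, $\|\bar R-R_\M\|_{L^1(\Omega)}\lesssim\err$. Hence $\mu\lesssim\err+\eta_\res$.

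{\bf Step 2 (residuals).} Put $\xi:=\eta_\res+\mu$. For $\Phi\in\bV$, Lemma \ref{tools}$(a)$ and \eqref{dstate} give
\[
\ell(\Phi)=\ell(I_\M\Phi)-(R_\M,(1-I_\M)\Phi),\qquad A(\Psi_\M,\Phi)-(S_\M,\Phi)=-(S_\M,(1-I_\M)\Phi).
\]
Both are $\lesssim\xi\|\Phi\|_\NC$ in modulus. Define $\Psi':=J\Psi_\M$, $\Theta':=J\Theta_\M$ and $u':=\Pi_{[u_a,u_b]}(-\theta_1'/\alpha)$. By Lemma \ref{tools}, this triple is within $C\eta_\res$ of the discrete solution and within $C\epsilon$ of the exact one. By \eqref{nl} and \eqref{sym}, it satisfies \eqref{state}--\eqref{adj} up to residuals of norm $\lesssim\xi$ in $\bV'$. The derivative of these two equations with respect to $(\Psi,\Theta)$ is block triangular, and it is invertible at a regular solution. For small $\epsilon$ it follows that
\begin{equation}\label{stab}
\|\Psi'-\Psi_{u'}\|_\NC+\|\Theta'-\Theta_{u'}\|_\NC\lesssim\xi .
\end{equation}

{\bf Step 3 (control).} This step follows \cite[Theorem 4.6]{CDNS}. For small $\epsilon$ one has $\|\theta_1'-\bar\theta_1\|_\infty\le c_1$, so $v:=u'-\bar u$ vanishes where $|\bar\theta_1+\alpha\bar u|>c_1$. The projection formulas give $j'(\bar u)v\ge0$ and $(\theta_1'+\alpha u',v)\le0$. With \eqref{ssc}, the continuity of $j''$ and \eqref{stab}, this yields
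\[
\tfrac12c_0\|v\|^2\le(j'(u')-j'(\bar u))v\le(\theta_{u',1}-\theta_1',v)\lesssim\xi\|v\| .
\]
The Lipschitz continuity of $u\mapsto(\Psi_u,\Theta_u)$, \eqref{stab} and the triangle inequality prove $\err\lesssim\xi$.
\end{proof}

The indicators $\eta_{\res,K}+\|D^2(\Theta_\M-\Theta_\M^\sharp)\|_K$ are $(0,2)$-computable. Theorem \ref{global} therefore shows that \eqref{loceff} cannot be replaced by global efficiency in Theorem \ref{main}$(c)$.

\section{Local Efficiency at Elliptic Points}\label{s5}

In Section \ref{s3} the horizontal edges are asymptotic directions of the deflection, that is, $\tau_E\cdot D^2\bar\psi_1\tau_E=0$. The next result shows that, for bounded Hessians, such edges are the only obstacle to the local efficiency of \eqref{etaP} on interior triangles.

\begin{thm}[Local efficiency]\label{local}
Consider solutions of \eqref{opt} and \eqref{dopt} with $\err\le1$. Let $K\in\T$ have no boundary edge, and let $H_i$ be the mean of $D^2\bar\psi_i$ over $K$. Suppose that $|H_1|+|H_2|\le\Lambda$ and $|\tau_E\cdot H_1\tau_E|\ge\lambda>0$ for all three edges $E$ of $K$. Then
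\[
\eta_{P,K}\le C\big(\err(\omega_1(K))+\hot(\omega_1(K))\big),
\]
where $C$ depends only on $\lambda$, $\Lambda$, $\Omega$, $\|\bPsi\|_\NC$, $\|\bTheta\|_\NC$ and the smallest angle of $\T$.
\end{thm}

Interior regularity gives $\bar\psi_i\in H^4_{\rm loc}(\Omega)\subset C^2(\Omega)$. The hypotheses therefore hold uniformly for all small triangles that meet a fixed compact subset of $\{z\in\Omega:\det D^2\bar\psi_1(z)>0\}$.

\begin{proof}
Put $\xi:=\err(\omega_1(K))+\hot(\omega_1(K))$, and let $E=K\cap K'$ be an edge of $K$.

{\bf Step 1 (jumps of the means).} Choose a smooth $\varphi$, compactly supported in the interior of $K\cup K'$, with $\int_E\partial_{\nu_E}\varphi\,{\rm d}s=1$, $\|\varphi\|_\infty\lesssim1$ and $\|\varphi\|_\NC\lesssim h_K^{-1}$. Then $I_\M\varphi$ is supported in $K\cup K'$ and $\|I_\M\varphi\|_\infty\lesssim1$. For a piecewise constant symmetric field $M$, integration by parts gives
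\[
(M,D^2I_\M\varphi)=(M,D^2\varphi)=[\nu_E\cdot M\nu_E]_E .
\]
Test $\Delta^2\bTheta=\bar R$ with $\varphi$. Since $\|\bar R-R_\M\|_{L^1(K\cup K')}\lesssim\xi$ and $h_K^2\|R_\M\|_{K\cup K'}\lesssim\xi$, this gives $h_K|[\nu_E\cdot D^2\Theta_\M\nu_E]_E|\lesssim\xi$. Testing each component of \eqref{dadj} with $I_\M\varphi$ then shows
\[
h_K\big|[\nu_E\cdot\Pi_0\sigma(\Psi_\M,\Theta_\M)\nu_E]_E\big|\lesssim\xi .
\]
Set $b_i:=\tau_E\cdot H_i\tau_E$ and $d_j:=[\Pi_0\theta_{\M,j}]_E$. By Lemma \ref{tools}$(c)$, $\tau_E\cdot D^2\psi_{\M,i}\tau_E=b_i+O(\xi/h_K)$ on both $K$ and $K'$. Since $\nu_E\cdot(\cof M)\nu_E=\tau_E\cdot M\tau_E$ and $\|\Theta_\M\|_\infty\lesssim1$, it follows that
\[
|b_2d_1-b_1d_2|+|b_1d_1|\lesssim\xi/h_K .
\]
The bounds $|b_1|\ge\lambda$ and $|b_2|\le\Lambda$ give $h_K(|d_1|+|d_2|)\lesssim\xi$.

{\bf Step 2 (geometry).} Let $m_K$ denote the centroid of $K$. The three vectors $m_{K'}-m_K$ span $\mathbb R^2$. To see this, write them as $(P_i'-P_i)/3$, where $P_i$ is a vertex of $K$ and $P_i'$ is the vertex beyond the opposite edge. Suppose that all three are parallel, say vertical. Then no edge of $K$ is vertical. Let $P_2$ have the middle abscissa and lie, say, above $P_1P_3$. Both neighbours $P_1'P_2P_3$ and $P_1P_2P_3'$ then contain the points just above $P_2$ in their interiors, which is impossible.

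The configurations of four non-overlapping triangles of this kind, with $h_K=1$, $m_K=0$ and a given angle bound, form a compact set. Hence
\[
h_K|g|\lesssim\sum_{K'}|g\cdot(m_{K'}-m_K)|\quad\text{for all }g\in\mathbb R^2 .
\]

{\bf Step 3 (conclusion).} A Morley function is continuous at the endpoints of $E$, and its gradient is continuous at the midpoint. Taylor expansion therefore gives
\[
|\nabla\theta_{\M,j}(m_K)\cdot(m_{K'}-m_K)|\lesssim|d_j|+h_K\|D^2\Theta_\M\|_{K\cup K'} .
\]
With Steps 1 and 2, this shows
\[
\|(1-\Pi_0)\Theta_\M\|_K\lesssim h_K^2|\nabla\Theta_\M(m_K)|+h_K^2\|D^2\Theta_\M\|_K\lesssim\xi+h_K^2\|D^2\Theta_\M\|_{\omega_1(K)}\lesssim\xi .
\]
Finally, $\eta_{P,K}\lesssim\Lambda\|(1-\Pi_0)\Theta_\M\|_K+\err(K)\|\Theta_\M\|_\infty\lesssim\xi$.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{airy}]
Let $\mathcal H$ be the space of biharmonic polynomials of degree at most $d$, and set $O:=\Omega\setminus\overline B_{1/4}$. For $\psi\in C_c^\infty(O)$, let $\mathcal Q(\psi)\in\mathcal H$ be the Taylor polynomial of degree $d$ at $0$ of its Airy function. The map $\mathcal Q$ is quadratic, and it is additive on functions with disjoint supports. It therefore suffices to find finitely many $\psi_j$ with disjoint supports such that the nonnegative combinations of the $\mathcal Q(\psi_j)$ fill $\mathcal H$.

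{\bf Step 1 (duality).} Represent a linear functional $\ell$ on $\mathcal H$ by a distribution of order at most $d$ supported at $0$. Let $w_\ell$ solve $\Delta^2w_\ell=\ell$ with clamped boundary conditions. It is obtained by convolving $\ell$ with the fundamental solution, multiplying by a cutoff equal to $1$ near $0$ and supported in $B_{1/4}$, and adding a corrector in $V$. Thus $w_\ell$ is analytic in $\Omega\setminus\{0\}$ and agrees on $O$ with an element of $V$. Duality and integration by parts give
\[
\ell(\mathcal Q(\psi))=-\tfrac12\int w_\ell\,[\psi,\psi]=\tfrac12\int\cof D^2w_\ell:(\nabla\psi\otimes\nabla\psi).
\]
Every symmetric positive definite matrix $M$ equals $\int\nabla\varphi\otimes\nabla\varphi$ for some $\varphi\in C_c^\infty(\mathbb R^2)$; take a multiple of a radial function composed with a linear map. For $b\in O$ and $s\to0$, the polynomials $\mathcal Q(\varphi((\cdot-b)/s))$ therefore converge to some $P(b,M)\in\mathcal H$. This limit is continuous in $b$ and satisfies
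\[
\ell(P(b,M))=\tfrac12\cof D^2w_\ell(b):M .
\]

{\bf Step 2 (the limits generate $\mathcal H$ as a convex cone).} If they do not, some $\ell\ne0$ is nonnegative on every $P(b,M)$. Then $D^2w_\ell$ is positive semidefinite in $O$. On almost every horizontal chord of $\Omega$ with $y>1/4$, the function $w_\ell$ is convex and vanishes together with its derivative at both ends. It therefore vanishes on the chord. By analyticity, $w_\ell=0$ in $\Omega\setminus\{0\}$. Thus $w_\ell$ is supported at the origin, and $\ell(P)=\langle w_\ell,\Delta^2P\rangle=0$ for all $P\in\mathcal H$. This is a contradiction.

{\bf Step 3 (disjoint supports).} Since $\mathcal H$ has finite dimension, finitely many $P(b_j,M_j)$ generate it as a convex cone. This property is stable under small perturbations of the generators. One may therefore first make the points $b_j$ distinct. Then one may replace $P(b_j,M_j)$ by $\mathcal Q(\psi_j)$, where $\psi_j:=\varphi_j((\cdot-b_j)/s)$ and $s$ is so small that the supports are disjoint and lie in $O$. Every $P\in\mathcal H$ now has the form
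\[
P=\sum_jc_j\mathcal Q(\psi_j)=\mathcal Q\Big(\sum_j\sqrt{c_j}\,\psi_j\Big)\quad\text{with }c_j\ge0 .\qedhere
\]
\end{proof}

\end{document}
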